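# Zero-sum risk-sensitive average cost games on Borel spaces: a multichain Shapley system and saddle points without irreducibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time zero-sum stochastic games with risk-sensitive average cost on a Borel state space, with compact action sets and a possibly unbounded cost. A weighted Doeblin inequality takes the place of Lyapunov stability. No irreducibility, minorization or continuity in the state is required. We solve a finite system of Shapley equations, which yields the value function and an exact saddle point, stationary for the minimizer and Markov for the maximizer. We also characterize all stationary saddle points. For irreducible games the system reduces to a single equation. Examples show that, in general, the maximizer's strategy cannot be taken stationary and the constant in the Doeblin inequality cannot be increased.

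## 1. Introduction

This article concerns zero-sum stochastic games whose payoff is the growth rate of the expected exponential of the accumulated cost. Ghosh, Golui, Pal and Pradhan [16, Theorem 4.1] treat such games on a countable state space with unbounded cost. They assume a Lyapunov inequality, irreducibility under every stationary pair, and a reference state from which all other states can be reached in one step. Their conclusions are a positive solution of the Shapley equation, a stationary saddle point, and a description of all stationary saddle points as mini-max selectors. They close by asking about general state spaces. (We refer to the arXiv version. The journal version adds compact state spaces with bounded cost.)

Here the state space is an arbitrary Borel space, irreducibility and the reference state are dropped, and the Lyapunov inequality is weakened. A single Shapley equation may then have no positive solution. We prove that the state space splits into finitely many ordered layers, each carrying its own Shapley equation. This system gives an exact saddle point and a characterization of all stationary saddle points (Theorem 4.1). Under irreducibility there is one layer, and the conclusions of [16] hold on Borel spaces (Theorem 4.2).

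The risk-sensitive average criterion originates with Howard and Matheson [18]; see [5] for a survey. For one controller, countable spaces are treated in [6] and, without a reference state, in [12]. General spaces are treated in [13], [14], [19]. For games, Basu and Ghosh [3] consider countable spaces with bounded cost. Bäuerle and Rieder [4] consider Borel spaces with bounded cost, a local minorization and a small risk parameter; their hypotheses and ours are not comparable. Finite irreducible games are studied in [10], [11]. In all these results on games the value is independent of the initial state. Without irreducibility, limits of finite-horizon values of definable finite-state games are obtained in [8]. The closest antecedent of our system is due to Alanís-Durán and Cavazos-Cadena [2], who use optimality equations on a partition of a finite state space, for one controller.

As in [4] and [11], the exponent in our criterion contains the costs of the actions actually played. In [16] it contains their averages over the mixed actions. The two criteria agree when the cost depends only on the state. Otherwise the averaged version can lack the convexity needed for the minimax theorem. Example 5.4 shows that it may have no value under the hypotheses of [16], so this choice of criterion matters.

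We obtain the highest layer as the support of a limit of normalized resolvents, a classical device in Krein–Rutman theory; see [21] for nonlinear theorems of this kind. Compactness comes from a Doeblin-type inequality, whose relation to quasi-compactness of linear kernels is described in [17]. The minimizer can avoid the highest layer from its complement, and we repeat the construction there. The main tool is a construction of positive subsolutions (Proposition 3.1). It shows that the eigenvalues are ordered, and it produces the maximizer's optimal strategy.

Section 2 sets out the model and the assumptions. Section 3 solves the eigenvalue problems. Section 4 contains the main theorems. Section 5 gives examples, and Section 6 some closing remarks.

## 2. The game model

The game is specified by
$$\{S,\ U,\ V,\ (U(x),V(x),\,x\in S),\ P(\cdot|x,u,v),\ c(x,u,v)\}.$$
The state space $S$ and the action spaces $U,V$ are Borel spaces. The sets $U(x)\subset U$ and $V(x)\subset V$ contain the admissible actions at $x$. The transition kernel $P$ and the real-valued cost $c$ are Borel on $\mathcal K=\{(x,u,v):u\in U(x),\,v\in V(x)\}$.

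At time $t$ both players know the history $\mathcal F_t$, which consists of $X_0,\dots,X_t$ and all earlier actions. They independently draw actions $u_t,v_t$ from distributions $\pi^1_t,\pi^2_t$ depending measurably on this history. Player 1 pays $c(X_t,u_t,v_t)$ to player 2, and $X_{t+1}$ has law $P(\cdot|X_t,u_t,v_t)$. A strategy is *Markov* if it depends only on $(t,X_t)$, and *stationary* if it depends only on $X_t$.

**Ergodic cost criterion.** We absorb the positive risk parameter into $c$, put $C_n=\sum_{t<n}c(X_t,u_t,v_t)$, and define
$$\mathscr J^{\pi^1,\pi^2}(x)=\limsup_{n\to\infty}\frac1n\ln E_x^{\pi^1,\pi^2}\big[e^{C_n}\big].\tag{2.1}$$
The lower and upper values are $\mathscr L=\sup_{\pi^2}\inf_{\pi^1}\mathscr J$ and $\mathscr U=\inf_{\pi^1}\sup_{\pi^2}\mathscr J$. When they agree, a strategy is *optimal* if it guarantees this value from every initial state. A pair is then a saddle point exactly when both strategies are optimal.

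**Assumption 2.1.** There are a Borel function $W:S\to[1,\infty)$, a finite measure $m$ on $S$ and a constant $\beta>0$ with the following properties.

(a) For all $(x,u,v)\in\mathcal K$ and all Borel sets $A$,
$$q(A|x,u,v):=\frac{e^{c(x,u,v)}}{W(x)}\int_AW(y)\,P(dy|x,u,v)\ \le\ \beta+m(A).\tag{2.2}$$

(b) $\beta<\kappa:=\inf_x e^{\mathscr U(x)}$. This is automatic if $c\ge0$ and $\beta<1$.

**Assumption 2.2.** (i) The sets $U(x)$ and $V(x)$ are nonempty and compact, and both correspondences have Borel graphs.

(ii) For each $x$, the map $(u,v)\mapsto q(\cdot|x,u,v)$ is continuous in total variation.

**Remark 2.1.** (1) The drift and continuity-compactness hypotheses of [16] imply both assumptions. There $S=\{0,1,\dots\}$ and $c\ge0$. Either drift condition of [16] gives $\beta<1$ and a nonempty finite set $K$ with $q(S|i,u,v)\le\beta$ for $i\notin K$. The functions $q(\{j\}|i,\cdot,\cdot)$ and $q(S|i,\cdot,\cdot)$ are continuous, so Scheffé's lemma gives Assumption 2.2(ii).

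By Dini's theorem there is a finite set $F$ with $q(S\setminus F|i,u,v)\le\beta$ for $i\in K$. Hence (2.2) holds with $m(\{j\})=\max_{i\in K,u,v}q(S|i,u,v)$ for $j\in F$ and $m(\{j\})=2^{-j}$ otherwise. This measure charges every state.

(2) On a general space, suppose that $e^c\int W\,dP\le\beta W$ outside a set $K$. Suppose also that $e^cP(dy|x,u,v)\le W(x)m_0(dy)$ for $x\in K$, where $\int W\,dm_0<\infty$. Then (2.2) holds with $dm=W\,dm_0$.

**Notations.** Let $\mathcal B^+$ be the set of bounded nonnegative Borel functions on $S$, with supremum norm $\|\cdot\|$. We write $m(f)=\int f\,dm$ and $qf(x,u,v)=\int f(y)\,q(dy|x,u,v)$. Both $P$ and $q$ are extended bilinearly to mixed actions, and they have the same null sets. The symbol $\mathcal P(\cdot)$ denotes a space of probability measures.

We use two selection theorems. A correspondence with nonempty compact values and Borel graph has a sequence of Borel selectors that is dense in each value [20, Theorems 12.13 and 28.8]. If a Borel function on the graph is continuous on each value, then its minimum and maximum are Borel and are attained by Borel selectors [9, Corollary 1]. With the minimax theorem [15], these show that
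$$Tf(x)=\min_{\mu\in\mathcal P(U(x))}\max_{\nu\in\mathcal P(V(x))}qf(x,\mu,\nu)=\max_\nu\min_\mu qf(x,\mu,\nu)$$
defines a monotone, positively homogeneous map of $\mathcal B^+$ into itself, and that both players have Borel optimal selectors.

Let $(v^j)_{j\ge1}$ be a dense sequence of selectors of $V(\cdot)$, and put $\nu^\circ(x)=\sum_j2^{-j}\delta_{v^j(x)}$. By continuity, for $f\in\mathcal B^+$,
$$qf(x,u,\nu^\circ(x))=0\iff qf(x,u,v)=0\ \text{ for all }v\in V(x).\tag{2.3}$$
Finally, put $Y_t=e^{C_t}W(X_t)$, so that $Y_t\ge e^{C_t}$. Under any strategies,
$$E\big[Y_{t+1}f(X_{t+1})\,\big|\,\mathcal F_t\big]=Y_t\;qf(X_t,\pi^1_t,\pi^2_t).\tag{2.4}$$

**Definition 2.1.** A *layering* $\Lambda$ consists of a partition of $S$ into nonempty Borel sets $S_1,\dots,S_N$, real numbers $\ln\beta<\rho_1\le\dots\le\rho_N$, and a function $h\in\mathcal B^+$ with $h>0$ everywhere. Its *rate* $\rho_\Lambda$ is the function equal to $\rho_k$ on $S_k$. Write $h_k=h1_{S_k}$, $S_{>k}=\bigcup_{j>k}S_j$, and
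$$U_k(x)=\{u\in U(x):P(S_{>k}|x,u,v)=0\text{ for all }v\in V(x)\}.$$
The layering solves the *multichain Shapley system* if, for all $k$ and $x\in S_k$, the set $U_k(x)$ is nonempty and
$$e^{\rho_k}h(x)=\min_{\mu\in\mathcal P(U_k(x))}\ \max_{\nu\in\mathcal P(V(x))}qh_k(x,\mu,\nu)=\max_{\nu\in\mathcal P(V(x))}\ \min_{\mu\in\mathcal P(U_k(x))}qh_k(x,\mu,\nu).\tag{2.5}$$

By (2.3), $U_k(\cdot)$ has compact values and a Borel graph. Hence every solution has a *mini-max selector*, that is, a stationary pair attaining the outer minimum and the outer maximum. For $N=1$ and $\psi=Wh$, the system is the ordinary Shapley equation
$$e^\rho\psi(x)=\min_\mu\max_\nu\iint e^{c(x,u,v)}\int\psi(y)\,P(dy|x,u,v)\,\mu(du)\,\nu(dv).\tag{2.6}$$

**Definition 2.2.** A stationary strategy $\mu$ of player 1 is *certified by* a layering $\Lambda$ if, for all $k$, $x\in S_k$ and $v\in V(x)$,
$$\mu(x)\in\mathcal P(U_k(x))\quad\text{and}\quad qh_k(x,\mu(x),v)\le e^{\rho_k}h(x).$$
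A stationary strategy $\nu$ of player 2 is *certified by* $\Lambda$ if, for all $k$, $x\in S_k$ and $u\in U(x)$,
$$P(S_{>k}|x,u,\nu(x))>0\quad\text{or}\quad qh_k(x,u,\nu(x))\ge e^{\rho_k}h(x).$$

Assumptions 2.1 and 2.2 are in force from here to the end of Section 4. The next lemma isolates the part of $q$ that is not dominated by $m$.

**Lemma 2.1.** *The formula*
$$Rf(x)=\max_{u,v}\int f\,d\big(q(\cdot|x,u,v)-m\big)^+$$
*defines a monotone sublinear map of $\mathcal B^+$ into itself, and the following hold.*

(i) *$qf(x,u,v)\le Rf(x)+m(f)$ and $\|Rf\|\le\beta\|f\|$.*

(ii) *If $f_n\in\mathcal B^+$ are uniformly bounded and $f_n\to f$ pointwise, then $Rf_n\to Rf$ and $Tf_n\to Tf$ pointwise.*

(iii) *If $f\in\mathcal B^+$, $f\not\equiv0$, $s>0$ and $sf\le\max_{u,v}qf(\cdot,u,v)$, then $m(\{f>0\})\ge s-\beta$.*

*Proof.* We have $\int f\,d(q-m)^+=\sup_A[q(f1_A)-m(f1_A)]$, where $A$ runs through a countable algebra generating the Borel sets. This quantity is therefore Borel on $\mathcal K$. It is Lipschitz in $q$ for the total variation norm, hence continuous in $(u,v)$. So $Rf$ is well defined and Borel. By (2.2), the measure $(q-m)^+$ has mass at most $\beta$, which gives (i).

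For (ii), let $g_n=\sup_{l\ge n}|f_l-f|$, so that $g_n\downarrow0$. Both $|Rf_n-Rf|(x)$ and $|Tf_n-Tf|(x)$ are at most $\max_{u,v}qg_n(x,u,v)$. This tends to zero by Dini's theorem.

For (iii), part (i) gives $s\|f\|\le\beta\|f\|+\|f\|\,m(\{f>0\})$. ∎

## 3. Eigenvalue problems on the layers

We start with the highest layer. Its eigenvalue will be the Collatz–Wielandt number
$$r=\inf\{\lambda\ge0:\ Tg\le\lambda g\ \text{ for some }g\in\mathcal B^+\text{ with }\inf g>0\}.$$

**Lemma 3.1.** *We have $\kappa\le r<\infty$. There are $\lambda_n\downarrow r$ and $f_n\in\mathcal B^+$ with*
$$\inf f_n>0,\qquad\|f_n\|=1,\qquad Tf_n\le\lambda_nf_n,$$
*such that $f_n$ converges pointwise to a function $f$ with $Tf=rf$ and $m(\{f>0\})\ge r-\beta$.*

*Proof.* Taking $g=1$ gives $r\le\beta+m(S)$. Suppose that $Tg\le\lambda g$ and $\inf g>0$. By (2.4), a minimizing selector for $Tg$ guarantees $E_x[Y_ng(X_n)]\le\lambda^nW(x)g(x)$. Hence $e^{\mathscr U}\le\lambda$, and so $r\ge\kappa>\beta$.

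Fix $\lambda>r$. Choose $\lambda'<\lambda$ and $g$ with $\inf g>0$ and $Tg\le\lambda'g$. After multiplying $g$ by a large constant, we have $1+\lambda^{-1}Tg\le g$. The iterates of the map $\phi\mapsto1+\lambda^{-1}T\phi$, started at $0$, therefore increase and stay below $g$. By Lemma 2.1(ii), their limit $g_\lambda\ge1$ satisfies
$$Tg_\lambda=\lambda(g_\lambda-1)\le\big(\lambda-\lambda/\|g_\lambda\|\big)g_\lambda.$$
The definition of $r$ gives $\lambda/\|g_\lambda\|\le\lambda-r$. Take $\lambda_n\downarrow r$ and $f_n=g_{\lambda_n}/\|g_{\lambda_n}\|$. Then $Tf_n\le\lambda_nf_n$ and
$$\|Tf_n-rf_n\|\le\lambda_n-r.\tag{3.1}$$

Since $L^1(m)$ is separable, we may pass to a subsequence that converges weak* in $L^\infty(m)$. Fix $x$, and put
$$a_n(u,v)=\int f_n\,d\big(q(\cdot|x,u,v)\wedge m\big).$$
These functions converge pointwise, because $q\wedge m$ has a density with respect to $m$. They are equicontinuous by Assumption 2.2(ii), so they converge uniformly.

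Let $d_j=\sup_{n,l\ge j}|f_n-f_l|$, which decreases to some $d\in\mathcal B^+$. From $q=q\wedge m+(q-m)^+$ and (3.1) we obtain
$$r\,d_j(x)\le2(\lambda_j-r)+\sup_{n,l\ge j}\max_{u,v}|a_n-a_l|+Rd_j(x).$$
Letting $j\to\infty$ gives $rd\le Rd$ on $S$. Thus $r\|d\|\le\beta\|d\|$, and $d=0$.

So $f_n$ converges at every point to some $f\le1$, and $Tf=rf$ by Lemma 2.1(ii). Finally, (3.1) gives $2r-\lambda_n\le\|Tf_n\|\le\beta+m(f_n)$. Hence $m(\{f>0\})\ge m(f)\ge r-\beta$. ∎

In (2.5), an action that risks a higher layer is forbidden, as though it carried an infinite penalty. The next result replaces this by any positive penalty, at the price of an arbitrarily small loss in the eigenvalue.

**Proposition 3.1.** *Let $\nu$ be a stationary strategy of player 2, let $g\in\mathcal B^+$, and let $\beta<\lambda<s$. Let $a(x,u)\ge0$ be finite, Borel, and continuous in $u$. Suppose that for all $x$ and $u\in U(x)$,*
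$$a(x,u)>0\quad\text{or}\quad qg(x,u,\nu(x))\ge s\,g(x).$$
*Then there is $\varphi\in\mathcal B^+$ with $\{\varphi>0\}=\{g>0\}$, $W\varphi\le1$, and*
$$q\varphi(x,u,\nu(x))+a(x,u)\ge\lambda\varphi(x)\qquad\text{for all }x\text{ and }u\in U(x).\tag{3.2}$$

*Proof.* We may assume $g\le1$. For $f\in\mathcal B^+$ put $Gf=\sum_{j\ge0}\lambda^{-j-1}R^jf$. The series converges uniformly because $\lambda>\beta$. By Lemma 2.1,
$$\lambda Gf\ge f+RGf,\qquad\text{and}\qquad Gf_n\downarrow0\ \text{ whenever }f_n\downarrow0.\tag{3.3}$$
For $\delta>0$ and $L\ge1$, define functions in $\mathcal B^+$ by
$$\zeta_\delta=1_{\{g>0\}}\big[1-(s-\lambda)g/\delta\big]^+,$$
$$\eta_L(x)=\lambda1_{\{W>L\}}(x)+\max_{u\in U(x)}\big[sg(x)-qg(x,u,\nu(x))-La(x,u)\big]^+.$$
Clearly $\zeta_\delta\downarrow0$ as $\delta\downarrow0$. The hypothesis and Dini's theorem give $\eta_L\downarrow0$ as $L\uparrow\infty$.

By (3.3) and dominated convergence, we can choose $\delta_j\downarrow0$ with $m(G\zeta_{\delta_j})\le1/2$, and then $L_j\uparrow\infty$ with $m(G\eta_{L_j})\le\delta_j/2$. Put
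$$z_j=\delta_jG\zeta_{\delta_j}+G\eta_{L_j},\qquad\varphi_j=(g-z_j)^+.$$
Then $z_j\to0$ pointwise, $m(z_j)\le\delta_j$, and
$$\lambda z_j\ge\delta_j\zeta_{\delta_j}+\eta_{L_j}+Rz_j.$$
In particular $z_j\ge1$ on $\{W>L_j\}$, so $W\varphi_j\le L_j$.

Suppose that $g(x)>0$, and evaluate $q$ at $(x,u,\nu(x))$. Using Lemma 2.1(i), we get
$$\begin{aligned}q\varphi_j+L_ja&\ge qg+L_ja-qz_j\\&\ge sg-\eta_{L_j}-Rz_j-\delta_j\\&\ge\lambda g-\delta_j\zeta_{\delta_j}-\eta_{L_j}-Rz_j\ \ge\ \lambda(g-z_j).\end{aligned}$$
The left side is nonnegative, and $\varphi_j$ vanishes wherever $g$ does. Hence $q\varphi_j+L_ja\ge\lambda\varphi_j$ at every state. The function $\varphi=\sum_{j\ge1}2^{-j}\varphi_j/L_j$ has all the required properties. ∎

**Lemma 3.2.** *The system (2.5) has a solution with $e^{\rho_N}=r$.*

*Proof.* We use strong induction on $\lfloor m(S)/(\kappa-\beta)\rfloor$, over all games satisfying the two assumptions. Take $f_n,\lambda_n,f$ from Lemma 3.1, and let $Z=\{f=0\}$. If $Z$ is empty, then $h=f$ gives a solution with one layer. Assume that $Z$ is nonempty.

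*Step 1: the game on $Z$.* For $x\in Z$ let
$$U'(x)=\{u\in U(x):qf(x,u,\nu^\circ(x))=0\}.$$
This set is nonempty because $Tf(x)=0$. The correspondence $U'$ has compact values and a Borel graph. By (2.3), $U'(x)$ consists of the actions that keep the state in $Z$ against every $v$.

Let $\Gamma'$ be the game on $Z$ with action sets $U'(x)$ and $V(x)$. It satisfies Assumption 2.2, and it satisfies (2.2) with $m$ restricted to $Z$. Only player 1 has been restricted, so its upper value is at least $\mathscr U$. Its constant $\kappa'$ therefore satisfies $\kappa'\ge\kappa>\beta$. Moreover $m(Z)\le m(S)-(\kappa-\beta)$.

By induction, $\Gamma'$ has a solution, with layers $S_1,\dots,S_{N-1}$, say. Add the layer $S_N=\{f>0\}$, with $\rho_N=\ln r$ and $h=f$ on $S_N$. For $k<N$ and $x\in S_k$, the set $U_k(x)$ is the same in both games. Hence all the equations (2.5) hold. It remains to prove that $e^{\rho_{N-1}}\le r$.

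*Step 2: ordering of the eigenvalues.* Let $\underline f=\inf_nf_n$. Each $f_n$ is positive and $f_n\to f$, so $\{\underline f>0\}=S_N$. Put $a(x,u)=q\underline f(x,u,\nu^\circ(x))$. For $x\in Z$, this vanishes exactly when $u\in U'(x)$.

Let $\nu$ be a maximizing selector of the solution of $\Gamma'$, extended by $\nu^\circ$ outside $Z$. Fix $\lambda\in(\beta,e^{\rho_{N-1}})$. Proposition 3.1, with $g=h_{N-1}$ and $s=e^{\rho_{N-1}}$, gives a function $\varphi$ satisfying (3.2) with $\{\varphi>0\}=S_{N-1}$.

Let $t_n=\inf_{S_{N-1}}f_n/\varphi$. Then $t_n>0$ because $\inf f_n>0$, and $t_n\to0$ because $f_n\to0$ on $Z$. We have $f_n\ge t_n\varphi$ and $f_n\ge\underline f$ on $S$. When $t_n<1$, the mixed action $(1-t_n)\nu(x)+t_n\nu^\circ(x)$ gives
$$\lambda_nf_n(x)\ge Tf_n(x)\ge\min_u\big[(1-t_n)t_n\,q\varphi(x,u,\nu(x))+t_na(x,u)\big]\ge(1-t_n)t_n\lambda\,\varphi(x).$$
Divide by $\varphi(x)$ and take the infimum over $S_{N-1}$. This yields $\lambda_n\ge(1-t_n)\lambda$. Letting $n\to\infty$ and then $\lambda\uparrow e^{\rho_{N-1}}$ gives $r\ge e^{\rho_{N-1}}$. ∎

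## 4. Existence and characterization of optimal strategies

The following is our main result. Put $\varepsilon_t=(t+2)^{-2}$, so that $\prod_{t\ge0}(1-\varepsilon_t)=1/2$.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, the multichain Shapley system (2.5) has a solution. Let $\Lambda$ be any solution and $(\mu^*,\nu^*)$ any mini-max selector of it.*

(i) *The game has a value $\rho^*(\cdot)$, and $\rho^*=\rho_\Lambda$. The number of layers satisfies $N\le m(S)/(\kappa-\beta)$.*

(ii) *Let $\pi^{*2}$ be the Markov strategy $\pi^{*2}_t=(1-\varepsilon_t)\nu^*+\varepsilon_t\nu^\circ$. Then $(\mu^*,\pi^{*2})$ is a saddle point. Moreover, for every $x$,*
$$\lim_{n\to\infty}\frac1n\ln\sup_{\pi^2}E_x^{\mu^*,\pi^2}[e^{C_n}]=\rho^*(x)=\lim_{n\to\infty}\frac1n\ln\inf_{\pi^1}E_x^{\pi^1,\pi^{*2}}[e^{C_n}].\tag{4.1}$$

(iii) *A stationary strategy of either player is optimal if and only if it is certified by a layering with rate $\rho^*$. A stationary pair is a saddle point if and only if its two strategies are certified by two layerings with the same rate.*

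(iv) *The stationary pair $(\mu^*,\nu^*)$ is a saddle point if $N=1$. It is also a saddle point if $\{(u,v):P(A|x,u,v)=0\}$ is a product set for every $x$ and every Borel set $A$.*

The product condition holds when, at each state, at most one player influences the null sets of the transition law. It also holds when $P=P_1(\cdot|x,u)+P_2(\cdot|x,v)$ for nonnegative kernels $P_1,P_2$.

We prepare the proof with one estimate for each player. For a given layering, write $r_k=e^{\rho_k}$.

**Lemma 4.1.** *If a stationary strategy $\mu$ of player 1 is certified by a layering $\Lambda$, then there is a constant $K$ such that*
$$E_x^{\mu,\pi^2}[Y_n]\le K(n+1)^{N-1}e^{n\rho_\Lambda(x)}W(x)\qquad\text{for all }x,\ n,\ \pi^2.$$

*Proof.* Define monotone sublinear operators by
$$Mf(x)=\max_vqf(x,\mu(x),v),\qquad M_kf=1_{S_k}M(1_{S_k}f).$$
Let $w_n=M^n1$. By (2.4), $E_x^{\mu,\pi^2}[Y_n]\le W(x)w_n(x)$.

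Fix $b\in(\beta,r_1)$. Since $h>0$, there is $L$ with $m(\{h<1/L\})\le b-\beta$. We have $1_{S_k}\le Lh_k+1_{\{h<1/L\}}$ and $M_kh_k\le r_kh_k$. Together with (2.2), these give $M_k1\le b+Lr_kh_k$. By induction on $n$,
$$M_k^n1\le b^n+L\sum_{j=1}^nb^{n-j}r_k^j\,h_k\le K_0r_k^n$$
for some constant $K_0$.

Let $B=\beta+m(S)$. Let $A_k(n)$ be the supremum of $w_n$ over $S_1\cup\dots\cup S_k$, with $A_0=0$. Under $\mu$ the state never moves to a higher layer, so
$$1_{S_k}w_{n+1}\le M_kw_n+BA_{k-1}(n).$$
Iterating this inequality gives
$$\sup_{S_k}w_n\le K_0r_k^n+BK_0\sum_{j<n}r_k^{\,n-1-j}A_{k-1}(j).$$
Since the $r_k$ are nondecreasing, induction on $k$ yields $A_k(n)\le K_k(n+1)^{k-1}r_k^n$ for suitable constants $K_k$. ∎

**Lemma 4.2.** *Let $\Lambda$ be a layering, and let $\nu,\nu'$ be stationary strategies of player 2. Suppose that for all $k$, $x\in S_k$ and $u\in U(x)$,*
$$P(S_{>k}|x,u,\nu'(x))>0\quad\text{or}\quad qh_k(x,u,\nu(x))\ge r_kh(x).\tag{4.2}$$
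*Then the strategy $\pi^2_t=(1-\varepsilon_t)\nu+\varepsilon_t\nu'$ satisfies*
$$\liminf_{n\to\infty}\frac1n\ln\inf_{\pi^1}E_x^{\pi^1,\pi^2}[e^{C_n}]\ge\rho_\Lambda(x)\qquad\text{for all }x.$$

*Proof.* Fix $\alpha\in(\beta/r_1,1)$. We construct $\varphi_N,\dots,\varphi_1$ in this order, writing $\varphi_{>j}=\sum_{l>j}\varphi_l$. At step $j$, apply Proposition 3.1 with
$$g=h_j,\qquad s=r_j,\qquad\lambda=\alpha r_j,\qquad a(x,u)=q\varphi_{>j}(x,u,\nu'(x)).$$
Its hypothesis follows from (4.2), since $\{\varphi_{>j}>0\}=S_{>j}$. We obtain $\{\varphi_j>0\}=S_j$, $W\varphi_j\le1$, and
$$q\varphi_j(x,u,\nu(x))+q\varphi_{>j}(x,u,\nu'(x))\ge\alpha r_j\varphi_j(x).$$

Fix $k$ and $n$, and put $f=\sum_{j\ge k}\varepsilon_n^{N-j}\varphi_j$. Then $Wf\le1$. For $j\ge k$ we have $f\ge\varepsilon_n^{N-j}\varphi_j$ and $\varepsilon_nf\ge\varepsilon_n^{N-j}\varphi_{>j}$. Since $\varepsilon_t\ge\varepsilon_n$ for $t<n$, it follows that for $y\in S_j$ and $u\in U(y)$,
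$$\begin{aligned}qf(y,u,\pi^2_t(y))&\ge(1-\varepsilon_t)\,\varepsilon_n^{N-j}\big[q\varphi_j(y,u,\nu(y))+q\varphi_{>j}(y,u,\nu'(y))\big]\\&\ge(1-\varepsilon_t)\,\alpha r_k\,f(y).\end{aligned}$$
The resulting bound also holds on the layers below $S_k$, where $f=0$. By (2.4), for $x\in S_k$ and every $\pi^1$,
$$E_x^{\pi^1,\pi^2}[e^{C_n}]\ge E_x^{\pi^1,\pi^2}[Y_nf(X_n)]\ge\tfrac12(\alpha r_k)^n\,\varepsilon_n^{N-k}\,W(x)\varphi_k(x).$$
The factor $\varepsilon_n^{N-k}$ decays only polynomially. So the lower limit in the statement is at least $\rho_k+\ln\alpha$. Now let $\alpha\uparrow1$. ∎

**Proof of Theorem 4.1.** A solution exists by Lemma 3.2.

*Parts (i) and (ii).* The selector $\mu^*$ is certified by $\Lambda$. Condition (4.2) holds with $\nu=\nu^*$ and $\nu'=\nu^\circ$: the second alternative holds for $u\in U_k(x)$, and the first holds for all other $u$ by (2.3). We also have
$$\inf_{\pi^1}E_x^{\pi^1,\pi^{*2}}[e^{C_n}]\le E_x^{\mu^*,\pi^{*2}}[e^{C_n}]\le\sup_{\pi^2}E_x^{\mu^*,\pi^2}[e^{C_n}].$$
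Lemmas 4.1 and 4.2 now show that both limits in (4.1) exist and equal $\rho_\Lambda(x)$. Hence $\mathscr L=\mathscr U=\rho_\Lambda$, and both strategies are optimal. Lemma 2.1(iii), applied to $h_k$, gives
$$m(S_k)\ge r_k-\beta\ge\kappa-\beta,\tag{4.3}$$
which bounds $N$.

*Part (iii).* By Lemma 4.1, and by Lemma 4.2 with $\nu'=\nu$, a certified strategy guarantees the rate of its layering. This proves both "if" statements.

Conversely, let $\mu$ be an optimal stationary strategy of player 1. Define a game $\Gamma^\mu$ in which player 1 has a single action, with cost $c'$ and transition kernel $P'$ determined by
$$e^{c'(x,v)}P'(dy|x,v)=\int e^{c(x,u,v)}P(dy|x,u,v)\,\mu(x)(du).$$
Its weighted kernel is $q(\cdot|x,\mu(x),v)$, so it satisfies (2.2) and Assumption 2.2.

A strategy of player 2 in $\Gamma^\mu$ is a strategy of the original game that ignores the past actions of player 1. Integrating out those actions shows that it gives the same $E_x[e^{C_n}]$ in $\Gamma^\mu$ as it does against $\mu$. The value of $\Gamma^\mu$ is therefore at most $\rho^*$, because $\mu$ is optimal. It is at least $\rho^*$, because the optimal strategy $\pi^{*2}$ is Markov and so is available in $\Gamma^\mu$.

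Thus $\Gamma^\mu$ also satisfies Assumption 2.1(b). By Lemma 3.2 and part (i), its system has a solution with rate $\rho^*$. For this solution and $x\in S_k$,
$$q(S_{>k}|x,\mu(x),\nu^\circ(x))=0,\qquad\max_vqh_k(x,\mu(x),v)=r_kh(x).$$
By (2.3), this layering certifies $\mu$.

For an optimal stationary $\nu$, define $\Gamma^\nu$ in the same way. Its value is at least $\rho^*$ because $\nu$ is optimal, and at most $\rho^*$ because $\mu^*$ is available. So its system has a solution with rate $\rho^*$, which reads
$$r_kh(x)=\min\{qh_k(x,u,\nu(x)):u\in U(x),\ P(S_{>k}|x,u,\nu(x))=0\},\qquad x\in S_k.$$
This layering certifies $\nu$.

*Part (iv).* If $N=1$, then $\Lambda$ certifies $\nu^*$. Under the product condition, let $x\in S_k$. The zero set of $P(S_{>k}|x,\cdot,\cdot)$ is a product set containing the nonempty set $U_k(x)\times V(x)$, so it equals that set. Hence $P(S_{>k}|x,u,\nu^*(x))>0$ for $u\notin U_k(x)$, and again $\Lambda$ certifies $\nu^*$. ∎

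For irreducible games, the auxiliary layerings in part (iii) can be eliminated.

**Theorem 4.2.** *Suppose in addition that, under every stationary pair and from every initial state, each Borel set of positive $m$-measure is visited with positive probability.*

(i) *Every solution of (2.5) has one layer, so $\rho^*$ is constant. The function $h$ is unique up to a positive factor, and every mini-max selector is a saddle point.*

(ii) *Every stationary saddle point is a mini-max selector at $m$-almost every state.*

(iii) *The converse of (ii) holds provided that, for each $m$-null Borel set $A$, we have $P(A|x,\cdot,\cdot)\equiv0$ for $m$-almost every $x$.*

*Proof.* We first establish a comparison principle:

(∗) *Fix a stationary pair, and evaluate $q$ along it. Let $s>\beta$, and let $f,g\in\mathcal B^+$ be positive, with $qf\ge sf$ and $qg\le sg$. Then $t=\sup f/g$ is finite, and $f=tg$ holds $m$-almost everywhere.*

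For $0<\tau<t$, the nonzero function $z=(f-\tau g)^+$ satisfies $qz\ge sz$. By Lemma 2.1(iii), $m(\{f>\tau g\})\ge s-\beta$. Letting $\tau\uparrow t$ gives $m(\{f/g\ge t\})>0$, so $t$ is finite and attained. The function $d=tg-f\ge0$ satisfies $qd\le sd$. Hence the chain cannot leave the nonempty set $\{d=0\}$. Irreducibility gives $m(\{d>0\})=0$, which proves (∗).

(i) Under a mini-max selector the chain cannot leave $S_1$, while $m(S_N)>0$ by (4.3). Hence $N=1$, and Theorem 4.1(iv) applies. Put $s=e^{\rho^*}$.

Let $h,h'$ be two solutions. Apply (∗) to a minimizing selector for $h$ and a maximizing selector for $h'$. This gives $h'\le th$, with equality almost everywhere. Symmetrically, $h\le t'h'$, with equality almost everywhere. Thus $tt'=1$, and $h'=th$ everywhere.

(ii) Let $(\mu,\nu)$ be a stationary saddle point. The games $\Gamma^\mu$ and $\Gamma^\nu$ inherit irreducibility. By (i), there are positive $g,g'\in\mathcal B^+$ with
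$$\max_vqg(x,\mu(x),v)=sg(x),\qquad\min_uqg'(x,u,\nu(x))=sg'(x)\qquad(x\in S).\tag{4.4}$$
Applying (∗) to the pairs $(\mu,\nu^*)$ and $(\mu^*,\nu)$ and rescaling, we get $g'\le h\le g$, with equalities almost everywhere. At a state where both equalities hold, (4.4) gives
$$\max_vqh(x,\mu(x),v)\le sh(x)\le\min_uqh(x,u,\nu(x)).$$
This is the selector property.

(iii) Let $(\mu,\nu)$ be a selector outside a null Borel set $A_0$. Put
$$A_{j+1}=A_j\cup\{x:P(A_j|x,\cdot,\cdot)\not\equiv0\},\qquad A=\bigcup_jA_j.$$
Then $A$ is null and cannot be entered from its complement. By (2.2), $q(A|x,u,v)\le\beta$.

Consider the functions in $\mathcal B^+$ that equal $h$ outside $A$. On this set, the map
$$g\mapsto h1_{S\setminus A}+s^{-1}1_A\max_vqg(\cdot,\mu,v)$$
is a contraction with modulus $\beta/s$. Its fixed point $g$ satisfies the first equation of (4.4) on all of $S$. Under $\mu$ and a maximizing selector for that equation, the chain cannot leave the set $\{g=0\}\subset A$. Since $m(S\setminus A)>0$, irreducibility forces $g>0$. So $\mu$ is certified by a single layer with rate $\rho^*$, and is optimal.

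The same argument, with a minimum over $u$ in place of the maximum over $v$, applies to $\nu$. ∎

**Remark 4.1.** In the setting of [16], the measure of Remark 2.1(1) has no nonempty null set. Theorem 4.2 then gives every conclusion of [16, Theorem 4.1] for the criterion (2.1), without the reference state.

Irreducibility is not necessary for a single layer. The next condition is modelled on the dominions of Akian, Gaubert and Hochart [1]. Call two disjoint nonempty Borel sets $D_1,D_2$ a *separating pair* if

- at each $x\in D_1$, some $u\in U(x)$ satisfies $P(D_1|x,u,v)=1$ for all $v$, and
- $\inf_{D_2}T1_{D_2}>0$.

**Proposition 4.1.** (i) *If there is no separating pair, then every solution of (2.5) has one layer.*

(ii) *Suppose that (2.2) can be met for every $\beta>0$ by changing only $m$. Then there is no separating pair if and only if, for every bounded Borel function $b$ on $S$, equation (2.6) with cost $c+b$ has a solution $\psi>0$ with $\psi/W$ bounded.*

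*Proof.* (i) Suppose that $N\ge2$, and normalize $\|h_N\|=1$. For $\delta\in(0,1)$ let $D_1=S_1$, $D_2=\{h_N>\delta\}$ and $A_\delta=\{0<h_N\le\delta\}$. Since $h_N\le1_{D_2}+\delta1_{A_\delta}$, on $D_2$ we have
$$r_N\delta\le Th_N\le T1_{D_2}+\delta\big(\beta+m(A_\delta)\big).$$
For small $\delta$ we have $m(A_\delta)<r_N-\beta$, and then $D_1,D_2$ is a separating pair.

(ii) Under the extra hypothesis, adding $b$ preserves Assumptions 2.1 and 2.2. It does not change the separating pairs. So "only if" follows from (i).

Conversely, let $D_1,D_2$ be a separating pair. Put $\delta=\inf_{D_2}T1_{D_2}$ and $B=\sup_{\mathcal K}q(S|\cdot)$. Suppose that (2.6) has such a solution, with eigenvalue $e^\rho$, for the cost $c+L1_{D_2}$. Taking $\beta$ small, we see from Theorem 4.1 that this game has constant value $\rho$. Player 1 can remain in $D_1$, so $e^\rho\le B$.

From $x\in D_2$, a maximizing selector for $T1_{D_2}$ guarantees $E_x[Y_n]\ge(e^L\delta)^nW(x)$. Lemma 4.1 then gives $e^L\delta\le e^\rho\le B$, which fails for large $L$. ∎

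## 5. Examples

We first give a model with a continuum of states and an unbounded cost.

**Example 5.1.** A population of size $X_t\in S=[0,\infty)$ evolves by
$$X_{t+1}=\big(F(X_t,u_t,v_t)+\xi_t\big)^+,$$
where $u_t,v_t\in[0,1]$ and the $\xi_t$ are independent and uniform on $[-1,1]$. The functions $F$ and $c$ are Borel, and continuous in $(u,v)$. For some $\alpha\in(0,1)$ and arbitrary $p,K>0$, they satisfy
$$F(x,u,v)\le\alpha x+K,\qquad0\le c(x,u,v)\le px+K.$$

**Proposition 5.1.** *This model satisfies Assumptions 2.1 and 2.2, with any $\beta\in(0,1)$. In particular, it has a saddle point.*

*Proof.* Let $W(x)=e^{sx}$ with $s(1-\alpha)>p$. Then
$$q(S|x,u,v)\le\exp\big(K+s(K+1)-(s(1-\alpha)-p)x\big).$$
This is at most $\beta$ beyond some $x_0>0$. Put $x_1=\alpha x_0+K+1$. For $x\le x_0$, the measure $q(\cdot|x,u,v)$ is dominated by
$$m=e^{px_0+K+sx_1}\big(\delta_0+\mathrm{Leb}|_{[0,x_1]}\big).$$
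So (2.2) holds. Assumption 2.1(b) follows from $c\ge0$.

Translation of the uniform law is continuous in total variation. For fixed $x$, the next state lies in a bounded interval, on which $W$ is bounded. This gives Assumption 2.2. ∎

The model need not be irreducible. Suppose that $F\le-1$ and $c=0$ at $x=0$, while $F\ge3$ and $c\ge1$ for $x\ge2$. Then neither $\{0\}$ nor $[2,\infty)$ can be left. Hence $\rho^*(0)=0$ and $\rho^*\ge1$ on $[2,\infty)$, so at least two layers are needed.

**Example 5.2 (player 2 may have no optimal stationary strategy).** This example is in the spirit of the Big Match [7]. Let $S=\{0,1\}$. State $1$ is absorbing, with cost $\ln2$. At state $0$ both players have actions $0$ and $1$. The pair $(1,1)$ moves the state to $1$, and the other pairs leave it at $0$. The cost at state $0$ is $\ln2$ for the pair $(0,0)$ and zero otherwise.

Both assumptions hold with $W=1$, $\beta=1/2$ and $m$ equal to twice the counting measure. The layers $S_1=\{0\}$ and $S_2=\{1\}$, with $h=1$ and $\rho_1=\rho_2=\ln2$, solve (2.5). Thus $\rho^*\equiv\ln2$.

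Suppose that player 2 always plays $1$ at state $0$ with probability $t$. If $t>0$, the reply $u=0$ gives $\ln(2-t)$. If $t=0$, the reply $u=1$ gives $0$. Both are less than $\ln2$.

**Example 5.3 (Assumption 2.1(b) is sharp).** Fix $\epsilon>0$, and take states $a_n,b_n$ for $n\ge1$. At $a_n$ the cost is $\epsilon$, and player 1 chooses between moving to $a_{n+1}$ and moving to $b_n$. State $b_n$ is absorbing, with cost $\epsilon/n$. Here $\kappa=1$, and (2.2) holds with $W=1$, $m=0$ and $\beta=e^\epsilon$.

The value at $a_1$ is $0$. A strategy that reaches some $b_n$ with positive probability has $\mathscr J\ge\epsilon/n$, and any other strategy has $\mathscr J=\epsilon$. So saddle points can fail to exist for any ratio $\beta/\kappa>1$.

For the boundary case, take absorbing states $n\ge1$ with costs $\ln(1+2^{-n})$. Then (2.2) holds with $W=1$, $m(\{n\})=2^{-n}$ and $\beta=\kappa=1$. The value function has infinite range, so it is not the rate of any layering.

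**Example 5.4 (averaging the cost inside the exponential).** Consider the criterion in which $c(X_t,u_t,v_t)$ is replaced by its average under $\pi^1_t\otimes\pi^2_t$. Let $S=\{0,1,2,\dots\}$ and $U(0)=V(0)=\{0,1\}$. With $p_0=3/4$ and $p_1=1/4$, put
$$c(0,u,v)=u\ln2+1_{\{u=v\}},$$
$$P(2j-1|0,u,v)=p_u2^{-j},\qquad P(2j|0,u,v)=(1-p_u)2^{-j}\qquad(j\ge1).$$
Every other state has a single pair of actions and returns to $0$. Its cost is $\ln5$ if it is odd and zero if it is even. All hypotheses of [16] hold, with reference state $0$, $W(0)=1$, and $W=e^\gamma$ elsewhere for some $\gamma>\sup c$.

Suppose that, at a visit to $0$, the players choose action $1$ with probabilities $s$ and $t$. The conditional expected factor accumulated over the next two stages is
$$H(s,t)=2^s(4-2s)\,e^{st+(1-s)(1-t)}.$$
We have $\min\{H(0,t),H(1,t)\}\le4\sqrt e$ for every $t$. On the other hand, $2^s(4-2s)$ is strictly log-concave and equals $4$ at both endpoints. Hence
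$$\bar H:=\min_s\max_tH(s,t)=\min_s2^s(4-2s)\,e^{\max\{s,1-s\}}>4\sqrt e.$$
Against a fixed strategy, the opponent can compute the current mixed action from the history and reply to it at every visit. For this criterion, therefore,
$$\mathscr L(0)\le\tfrac12\ln(4\sqrt e)<\tfrac12\ln\bar H\le\mathscr U(0),$$
and the game has no value.

## 6. Conclusion

Under a weighted Doeblin inequality, a zero-sum risk-sensitive average cost game on a Borel space is governed by finitely many Shapley equations. They determine the value function and an exact saddle point, and their one-sided versions characterize the stationary optimal strategies. Irreducibility is not needed for any of these conclusions. It serves to reduce the system to one equation with a unique solution. Continuity in total variation is used in the compactness argument of Lemma 3.1, and we do not know whether setwise continuity in the actions would suffice.
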